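# Stability of Ellipsoid Barcodes via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rips-type ellipsoid complexes replace the balls of the Rips construction with ellipsoids oriented by local Principal Component Analysis (PCA). Canova, Kališnik, Moser, Rieck and Žegarac proved that a small perturbation of a $k$-generic point cloud changes its ellipsoid barcode by a proportionally small amount. We give a short proof of their theorem that quotes no result from matrix perturbation theory. An elementary maximum principle controls the PCA directions, and one triangle inequality then places each ellipsoid inside a slight enlargement of its counterpart. The proof covers every perturbation allowed in the original theorem and improves the constant by a factor of at least 16.

## Introduction

Persistent homology summarizes a point cloud by a barcode, which is usually computed from balls growing around the points. For data lying near a manifold it is natural to use ellipsoids stretched along tangent directions instead. Breiding et al. [Bre+18] did so for samples from algebraic varieties, and Kališnik and Lešnik [KL24] showed that ellipsoids allow a manifold to be reconstructed from a sparser sample.

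Canova, Kališnik, Moser, Rieck and Žegarac [Can+24] extended the construction to general point clouds by estimating tangent spaces with PCA. Their main theorem [Can+24, Theorems 4.2 and 4.20] states that the resulting barcodes are stable under small perturbations of a $k$-generic point cloud. Their proof, the only one we know of, passes through seven intermediate statements and imports two matrix perturbation theorems. Weyl's inequality shows that a spectral gap survives the perturbation, and a theorem of Wedin type [Bha97, Theorem VII.5.9] then controls the singular subspaces. The ellipsoids are compared by estimating tangent and normal components separately, expanding a quadratic form, and absorbing the motion of the centers by means of the smallest distance between sample points.

In this paper we keep their first step, that nearest neighbors are preserved, and their last, that interleaved filtrations have close barcodes. Two observations replace what lies between.

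- The leading singular vectors of a matrix solve a *linear* maximization problem. Testing the maximizers for the two point clouds against each other bounds the change in the tangent spaces. Only the gap of the original cloud is needed, so singular values never have to be tracked.
- An ellipsoid is a ball for a norm. The triangle inequality therefore compares it with its perturbed copy, in both directions at once, with no quadratic terms and no lower bound on the scale.

The first idea comes from statistics. Vu and Lei [VL13, Lemma 4.2 and Corollary 4.1] used a "curvature lemma" for symmetric matrices in place of the Weyl and Davis–Kahan theorems. Gao, Ma and Zhou [GMZ17, Section 6] gave a version for singular vectors, which contains our inequality (3) when the matrix has rank $m$. Related bounds appear in Li [Li26]. We need matrices of arbitrary rank, and we prove that case directly.

Section 1 states the one result from persistence theory that we use. Section 2 sets up the ellipsoid complexes. Section 3 contains the stability theorem and its proof.

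## 1 Preliminaries: Filtrations and Interleavings

Fix a coefficient field and a homological degree. A **filtration** is an increasing family $K=(K_\varepsilon)_{\varepsilon\ge0}$ of simplicial complexes on a finite vertex set. Its homology is a pointwise finite-dimensional persistence module, whose persistence diagram we denote by $\operatorname{dgm}(K)$. We write $d_b$ for the bottleneck distance.

**Theorem 1.1** ([Cha+09; Cha+16]). *Let $K$ and $\tilde K$ be filtrations on the same finite vertex set and let $\Delta\ge0$. If $K_\varepsilon\subset\tilde K_{\varepsilon+\Delta}$ and $\tilde K_\varepsilon\subset K_{\varepsilon+\Delta}$ for all $\varepsilon\ge0$, then*
$$d_b\big(\operatorname{dgm}(K),\operatorname{dgm}(\tilde K)\big)\le\Delta.$$

This is the algebraic stability theorem, applied to the interleaving induced by the inclusions. The proof in [Can+24] rests on it too. Apart from the existence of singular value decompositions, it is the only result we use without proof.

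## 2 Rips-Type Ellipsoid Complexes

In this section we recall the construction of [Can+24] and rewrite its ellipsoids as balls for suitable norms.

Throughout, we fix integers $k\ge n>m\ge1$ and a real number $q\ge1$. They are the number of neighbors, the ambient dimension, the number of tangent directions and the axis ratio. We write $\|\cdot\|$ for the Euclidean norm on vectors and the Frobenius norm on matrices, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. The operator norm $\|\cdot\|_{\mathrm{op}}$ is at most the Frobenius norm. Multiplying a matrix on either side by $M$ increases its Frobenius norm by a factor of at most $\|M\|_{\mathrm{op}}$.

### 2.1 Defining the Complexes

Let $X\subset\mathbb R^n$ be finite with $|X|\ge k+2$.

**Definition 2.1** (Neighborhoods). For $x\in X$, let $r_1(x)\le r_2(x)\le\cdots$ be the distances from $x$ to the other points of $X$, listed with multiplicity. Set
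$$N_k(x):=\{y\in X\setminus\{x\}:\|y-x\|<r_{k+1}(x)\},\qquad \delta_N(X):=\frac14\min_{x\in X}\big(r_{k+1}(x)-r_k(x)\big).$$

Assume that every $N_k(x)$ has exactly $k$ points, or equivalently that $\delta_N(X)>0$.

**Definition 2.2** (Tangent projections). Write $N_k(x)=\{x_1,\dots,x_k\}$ and let $\bar x$ be the mean of these points. The **neighborhood matrix** $\mathbf N_k(x)\in\mathbb R^{n\times k}$ has columns $x_1-\bar x,\dots,x_k-\bar x$. Choose a singular value decomposition
$$\mathbf N_k(x)=\sum_{i=1}^n\sigma_iu_iv_i^T,\qquad \sigma_1\ge\dots\ge\sigma_n\ge0,$$
with orthonormal $u_i\in\mathbb R^n$ and orthonormal $v_i\in\mathbb R^k$. The **tangent projection** at $x$ and the **spectral gap** of $X$ are
$$P(x):=\sum_{i=1}^m u_iu_i^T,\qquad \eta_X:=\min_{x\in X}\big(\sigma_m(\mathbf N_k(x))-\sigma_{m+1}(\mathbf N_k(x))\big).$$

Reordering the neighbors only permutes the coordinates of the $v_i$, so we may order them as we like. If $\sigma_m=\sigma_{m+1}$, then $P(x)$ depends on the chosen decomposition. Everything below holds for every choice.

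**Definition 2.3** (Ellipsoid complex). For $\varepsilon\ge0$, the **ellipsoid** at $x\in X$ is
$$E^q_\varepsilon(x):=\{z\in\mathbb R^n:\|P(x)(z-x)\|^2+q^2\|(I-P(x))(z-x)\|^2\le\varepsilon^2\}.$$
Its tangent semi-axes have length $\varepsilon$ and its normal semi-axes have length $\varepsilon/q$. The simplices of the **Rips-type ellipsoid complex** $E^q_\varepsilon(X)$ are the non-empty subsets of $X$ whose ellipsoids meet pairwise. These complexes form a filtration $E^q(X)$.

### 2.2 Ellipsoids as Balls

Set $L(x):=P(x)+q(I-P(x))$. For $w\in\mathbb R^n$, Pythagoras' theorem gives $\|L(x)w\|^2=\|P(x)w\|^2+q^2\|(I-P(x))w\|^2$. Hence
$$E^q_\varepsilon(x)=\{z:\|L(x)(z-x)\|\le\varepsilon\}\qquad\text{and}\qquad \|w\|\le\|L(x)w\|\le q\|w\|. \tag{1}$$
In particular, the midpoint of $x,y\in X$ lies in both of their ellipsoids once $\varepsilon\ge q\|x-y\|/2$. Therefore
$$E^q_\varepsilon(X)\text{ is the full simplex on }X\text{ for all }\varepsilon\ge R:=\tfrac12\,q\operatorname{diam}(X). \tag{2}$$

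## 3 Stability of Ellipsoid Barcodes

We now compare the filtration of $X$ with that of a nearby point cloud.

**Definition 3.1.** A **$\delta$-perturbation** of $X$ is an injective map $\mathfrak p\colon X\to\mathbb R^n$ that moves each point by at most $\delta$.

**Theorem 3.2.** *Let $X\subset\mathbb R^n$ be finite with $|X|\ge k+2$, $\delta_N(X)>0$ and $\eta_X>0$. For every $\delta$-perturbation $\mathfrak p$ with $0\le\delta<\delta_N(X)$,*
$$d_b\big(\operatorname{dgm}(E^q(X)),\operatorname{dgm}(E^q(\mathfrak p(X)))\big)\le C_0\,q\operatorname{diam}(X)\,\delta,$$
*where*
$$C_0:=\frac1{\operatorname{diam}(X)}+\frac{2(q-1)\sqrt k}{\eta_X}.$$

### 3.1 Relation to the Original Statement

Theorem 3.2 contains [Can+24, Theorem 4.2], as the following comparison shows. Let $\rho_X$ be the smallest distance between two points of $X$.

- *Point clouds.* The original theorem assumes that $X$ is **$k$-generic**. In our notation this means that $|X|\ge k+2$, that $r_1(x)<\dots<r_{k+1}(x)$ for all $x$, and that $\eta_X>0$. Of the inequalities between distances we need only the last.
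- *Perturbations.* It assumes $\delta<\delta_u(X):=\min\{\delta_N(X),\,\eta_X/(6\sqrt k),\,\rho_X/4\}$, with the same $\delta_N(X)$. We need only the first of these three restrictions.
- *Constant.* Its bound is $Cq\operatorname{diam}(X)\delta$, where the proof of [Can+24, Lemma 4.19] sets
$$C=2D(1+q)+D^2(1+q^2)\delta_u(X),\qquad D=\sqrt{1+q^{-2}}\,\Big(\frac{12\sqrt{2k}}{\eta_X}+\frac4{\rho_X}\Big).$$
Since $q\ge1$ and $\rho_X\le\operatorname{diam}(X)$, we have
$$C\ge2D(1+q)\ge\frac{32q\sqrt k}{\eta_X}+\frac{16}{\operatorname{diam}(X)}\ge16\,C_0.$$

### 3.2 Proof of Stability

The proof has three steps. We compare the neighborhood matrices (Lemma 3.3), then the tangent projections (Lemma 3.4), and finally the ellipsoids (Lemma 3.5). We abbreviate $\tilde x:=\mathfrak p(x)$ and $\tilde X:=\mathfrak p(X)$. Objects attached to $\tilde x$ are always computed in $\tilde X$.

#### 3.2.1 Stability of the Neighborhoods

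The first assertion below is [Can+24, Lemma 4.9], whose argument we include. It also shows that $E^q(\tilde X)$ is defined.

**Lemma 3.3.** *Let $\mathfrak p$ be a $\delta$-perturbation with $\delta<\delta_N(X)$ and let $x\in X$. Then $N_k(\tilde x)=\mathfrak p(N_k(x))$. With the columns in corresponding order,*
$$\|\mathbf N_k(\tilde x)-\mathbf N_k(x)\|\le\sqrt k\,\delta.$$

*Proof.* Every distance changes by at most $2\delta$. So the images of the $k$ neighbors of $x$ lie within $r_k(x)+2\delta$ of $\tilde x$. All other points of $\tilde X\setminus\{\tilde x\}$ lie at distance at least $r_{k+1}(x)-2\delta>r_k(x)+2\delta$ from $\tilde x$. This proves the first assertion.

Let $d_i:=\tilde x_i-x_i$ be the displacements of the neighbors and let $\bar d$ be their mean. The difference of the two matrices has columns $d_i-\bar d$, and
$$\sum_{i=1}^k\|d_i-\bar d\|^2=\sum_{i=1}^k\|d_i\|^2-k\|\bar d\|^2\le k\delta^2.\qquad\square$$

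#### 3.2.2 Stability of the Tangent Projections

Although the ellipsoids involve only left singular vectors, it pays to keep the right ones and work with $W=\sum_{i\le m}u_iv_i^T$. By Ky Fan's maximum principle [Fan51], the leading singular vectors of $A$ maximize $\langle A,W\rangle$ among all matrices of this form. Inequality (3) below is a quantitative form of that principle, which we prove from scratch. It yields a bound of the kind first obtained by Wedin [Wed72], with no assumption on the second matrix.

**Lemma 3.4.** *Let $A=\sum_{i=1}^n\sigma_iu_iv_i^T$ and $\tilde A=\sum_{i=1}^n\tilde\sigma_i\tilde u_i\tilde v_i^T$ be singular value decompositions of any two $n\times k$ matrices. Set $P:=\sum_{i\le m}u_iu_i^T$, $\tilde P:=\sum_{i\le m}\tilde u_i\tilde u_i^T$ and $\eta:=\sigma_m-\sigma_{m+1}$. Then*
$$\eta\,\|P-\tilde P\|\le4\,\|A-\tilde A\|.$$

*Proof.* Let $W:=\sum_{i\le m}u_iv_i^T$ and $\tilde W:=\sum_{i\le m}\tilde u_i\tilde v_i^T$. Both have operator norm $1$ and Frobenius norm $\sqrt m$. Cut the singular values of $A$ at height $\sigma_{m+1}$:
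$$A=B+\sum_{i\le m}(\sigma_i-\sigma_{m+1})\,u_iv_i^T,\qquad B:=\sum_{i=1}^n\min(\sigma_i,\sigma_{m+1})\,u_iv_i^T.$$
Each piece has non-negative inner product with $W-\tilde W$. Indeed, since $\|B\|_{\mathrm{op}}=\sigma_{m+1}$ and $\|\tilde W\|_{\mathrm{op}}=1$,
$$\langle B,W-\tilde W\rangle=\sum_{j\le m}\big(\sigma_{m+1}-\tilde u_j^TB\tilde v_j\big)\ge0,$$
$$\langle u_iv_i^T,W-\tilde W\rangle=1-u_i^T\tilde Wv_i\ge0\qquad(i\le m).$$
The coefficients $\sigma_i-\sigma_{m+1}$ with $i\le m$ are at least $\eta$, so
$$\langle A,W-\tilde W\rangle\ge\eta\,\langle W,W-\tilde W\rangle=\frac\eta2\,\|W-\tilde W\|^2, \tag{3}$$
where the equality uses $\|W\|=\|\tilde W\|$.

Exchanging the two matrices in (3) gives $\langle\tilde A,\tilde W-W\rangle\ge0$. Adding this to (3) and applying the Cauchy–Schwarz inequality, we get
$$\frac\eta2\,\|W-\tilde W\|^2\le\langle A-\tilde A,W-\tilde W\rangle\le\|A-\tilde A\|\,\|W-\tilde W\|.$$
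Thus $\eta\|W-\tilde W\|\le2\|A-\tilde A\|$. Finally,
$$P-\tilde P=WW^T-\tilde W\tilde W^T=(W-\tilde W)W^T+\tilde W(W-\tilde W)^T,$$
so $\|P-\tilde P\|\le2\|W-\tilde W\|$. $\square$

#### 3.2.3 Stability of the Ellipsoids and Their Barcodes

It remains to see what happens to a single ellipsoid when it is moved and tilted.

**Lemma 3.5.** *Suppose that $\|x-\tilde x\|\le\delta$ and $(q-1)\|P(x)-P(\tilde x)\|\le\theta$. Then for all $\varepsilon\ge0$,*
$$E^q_\varepsilon(x)\subset E^q_{\varepsilon+\theta\varepsilon+q\delta}(\tilde x)\qquad\text{and}\qquad E^q_\varepsilon(\tilde x)\subset E^q_{\varepsilon+\theta\varepsilon+q\delta}(x).$$

*Proof.* Write $L:=L(x)$ and $\tilde L:=L(\tilde x)$. Then $\tilde L-L=(q-1)(P(x)-P(\tilde x))$ has norm at most $\theta$. If $z\in E^q_\varepsilon(x)$, then (1) gives $\|z-x\|\le\|L(z-x)\|\le\varepsilon$, and hence
$$\|\tilde L(z-\tilde x)\|\le\|L(z-x)\|+\|(\tilde L-L)(z-x)\|+\|\tilde L(x-\tilde x)\|\le\varepsilon+\theta\varepsilon+q\delta.$$
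This is the first inclusion. The hypotheses are symmetric in $x$ and $\tilde x$, so the second holds as well. $\square$

*Proof of Theorem 3.2.* Lemmas 3.3 and 3.4 give $\|P(x)-P(\tilde x)\|\le4\sqrt k\,\delta/\eta_X$ for every $x\in X$. So Lemma 3.5 applies at every point with $\theta:=4(q-1)\sqrt k\,\delta/\eta_X$. With $R$ as in (2), set
$$\Delta:=\theta R+q\delta=C_0\,q\operatorname{diam}(X)\,\delta.$$
Identify the vertex sets $X$ and $\tilde X$ via $\mathfrak p$. Sets that meet still meet after being enlarged, so for $0\le\varepsilon\le R$ Lemma 3.5 gives
$$E^q_\varepsilon(X)\subset E^q_{\varepsilon+\Delta}(\tilde X)\qquad\text{and}\qquad E^q_\varepsilon(\tilde X)\subset E^q_{\varepsilon+\Delta}(X). \tag{4}$$
By (2), $E^q_R(X)$ is the full simplex, and by (4) so is $E^q_{R+\Delta}(\tilde X)$. For $\varepsilon>R$ both right-hand sides in (4) are therefore the full simplex. Thus (4) holds for all $\varepsilon\ge0$, and Theorem 1.1 finishes the proof. $\square$

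## 4 Conclusion and Future Directions

The stability of Rips-type ellipsoid barcodes follows from the maximum principle (3) and the triangle inequality. The resulting bound,
$$q\delta+2q(q-1)\sqrt k\;\frac{\operatorname{diam}(X)}{\eta_X}\,\delta,$$
has one term for the motion of the centers and one for the tilting of the tangent spaces. We note two consequences.

- For $q=1$ the second term vanishes, and we recover the classical bound $\delta$ for Rips filtrations parametrized by radius [CSO14].
- Lemma 3.5 nests whole ellipsoids, so the proof also applies to the Čech-type complex, in which the ellipsoids of a simplex must share a point. In (2) one takes $R=q\operatorname{diam}(X)$, a scale at which every ellipsoid contains all of $X$. This doubles the second term.

The only smallness condition left is $\delta<\delta_N(X)$, which excludes the exchange of neighbors described in [Can+24, Section 4.2]. We have not determined whether the dependence of the bound on $q$ and $k$ is optimal.
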